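# Lower Bounds for Cost-Affine Reductions of Minimum Cut and Multi-Index Linear Programs to Min-Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider reductions of a linear program to min-cost flow in which the networks and capacities do not depend on the objective and the arc costs are affine functions of it. We show that total unimodularity does not guarantee a small reduction of this kind, even an approximate one. For the dual of the capacitated $n\times n$ transportation problem, which is a minimum cut problem, any such reduction with $m$ arcs that preserves the optimum within a factor $\alpha$ for all nonnegative objectives satisfies $\alpha^3\log m=\Omega(n/\log n)$. For exact reductions of a sparse totally unimodular program, the lower bound is exponential in the number of variables. As a consequence, we determine which classes of multi-index transportation problems admit small reductions of this kind. No complexity hypothesis is used.

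## 1. INTRODUCTION

Many problems of planning and resource distribution are linear programs (LPs) whose variables carry several indices and whose constraints bound partial sums. A standard way to solve such a program is to rewrite it as a min-cost flow problem, with the bounds turned into capacities and the objective into arc costs. It is therefore important to know how far this method extends.

Afraimovich and Prilutskii [1] gave such a reduction for multi-index problems with 2-nested constraints. Afraimovich [2] considered schemes in which each variable is the flow on one arc. He showed that reducibility makes the integer problem polynomially solvable, and deduced that 2-nesting is necessary for three indices unless P = NP. He asked about an arbitrary number of indices, and about broader concepts of reducibility that would bring more problems within reach of flow algorithms. Necessity for any number of indices was established, for a particular scheme, in [3]. A scheme based on cycle decompositions, for problems with decomposition structure, was developed in [4].

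For general LPs, Bixby and Cunningham [5] showed how to recognize the programs that become network problems after row operations and scaling. With two commodities, flows express every LP [6]. Much less is known about one commodity when auxiliary arcs and arbitrary linear maps are allowed. The closest work is that of Fiorini and Pashkovich [7], who proved exponential lower bounds for *uncapacitated* networks with one source and one sink, and posed the capacitated case as an open problem. Lower bounds on extension complexity [8, 9] apply to capacitated networks and are used in this way in [10]. However, they say nothing about a program that already has few inequalities.

This leaves a basic question. Totally unimodular programs share the integrality property of network flows. Can they all be written, at least approximately, as flow problems of moderate size?

We show that they cannot, for reductions in which the objective enters only through the arc costs, and does so affinely. The counterexample is the minimum cut problem dual to the two-index transportation problem. Networks of polynomial size must lose a factor $n^{1/3-o(1)}$, and any constant factor requires $2^{\Omega(n/\log n)}$ arcs. The bound allows arbitrary real capacities and coefficients, and it allows the reduction to take the best of many networks. It follows that, for unrestricted nonnegative objectives, no concept of reducibility of this kind enlarges the list of reducible multi-index classes found in [1].

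## 2. MULTI-INDEX TRANSPORTATION PROBLEMS AND THEIR DUALS

Let the index $l\in\{1,\dots,s\}$ take $n_l\ge2$ values, and let $E$ be the set of *cells*, that is, of $s$-tuples of index values. For $f\subseteq\{1,\dots,s\}$, an *$f$-block* is a set of cells obtained by fixing all indices outside $f$. Given a family $M$ of such sets $f$, the class $W(M)$ of [2] consists of the problems

$$\min\Big\{\sum_{e\in E}c_ex_e \;\Big|\; b_B^-\le\sum_{e\in B}x_e\le b_B^+\ \text{ for all } f\text{-blocks } B,\ f\in M;\ \ x\ge0\Big\},\tag{1}$$

with nonnegative integer bounds.

**Definition 1** [2]. The family $M$ is *$k$-nested* if it is a union of at most $k$ chains under inclusion.

The problem of maximizing the total shipment under the upper bounds alone has the dual

$$\min\Big\{\sum_B b^+_By_B\;\Big|\;\sum_{B\ni e}y_B\ge1,\ e\in E;\ \ y\ge0\Big\}.\tag{2}$$

Here $b^+$ is the objective vector. We denote the class of problems (2) by $W^*(M)$.

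For $s=2$, $n_1=n_2=n$ and $M=\{\varnothing,\{1\},\{2\}\}$, the feasible set of (2) is

$$P_n=\{(x,y,z)\ge0\mid x_i+y_j+z_{ij}\ge1,\ \ i,j=1,\dots,n\}.\tag{3}$$

Its constraint matrix is a bipartite incidence matrix with an identity matrix appended, so it is totally unimodular [11]. Minimization over $P_n$ is the minimum cut problem in the network with arcs from the source to each row $i$, from each row $i$ to each column $j$, and from each column $j$ to the sink.

For $\xi,\eta\in\{0,1\}^n$, define the *cut vector* $\chi^{\xi\eta}\in P_n$ by

$$x_i=\xi_i,\qquad y_j=1-\eta_j,\qquad z_{ij}=|\xi_i-\eta_j|.$$

These are the incidence vectors of the source–sink cuts of the underlying undirected graph.

## 3. THE CONCEPT OF COST-AFFINE REDUCIBILITY

Let $P\subseteq\mathbb R^d_+$ be a nonempty polyhedron, and put $\operatorname{opt}_P(c)=\min\{c\cdot x\mid x\in P\}$ for $c\in\mathbb R^d_+$.

**Definition 2.** A *flow model* is a finite family of feasible min-cost circulation problems, each with at least one arc, in which

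- the graphs and the real bounds $l_a\le\varphi_a\le u_a$ do not depend on $c$ (we allow $u_a=+\infty$);
- the cost of each arc is an affine function of $c$.

Its *size* $m$ is the total number of arcs, and its *value* $g(c)$ is the least of the optimal values. It is a model of $P$ with *ratio* $\alpha\ge1$ if

$$\operatorname{opt}_P(c)\le g(c)\le\alpha\operatorname{opt}_P(c)\quad\text{for all }c\in\mathbb R^d_+ .$$

A model with ratio 1 is *exact*.

The definition places no limit on the time needed to build the model or on the way a solution is recovered. It includes the arc-based reductions of [1, 2] whenever the network is built from the constraints alone. It includes the flow-based extended formulations of [7], with or without capacities. It also includes flow relaxations with gap $\alpha$, after their costs are multiplied by $\alpha$.

The independence of the capacities from $c$ is essential. If $c$ may be used as the capacity vector, the minimum cut value is simply a maximum flow value.

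For a function $p$ on nodes and an arc $a=(u,v)$, write $\nabla p(a)=p(v)-p(u)$. The following normal form extends the nonnegative labelling used in [7].

**Lemma 1.** *Let $P$ have a flow model of size $m$ and ratio $\alpha$. Then there are at most $m$ disjoint networks, with at most $3m$ arcs in total, whose feasible flows are the nonnegative flows with prescribed net inflows at the nodes. Their arcs carry labels $\pi(a)\in\mathbb R^d_+$ such that, with $\pi(\varphi)=\sum_a\varphi_a\pi(a)$, the following hold.*

*(i) For every $c\ge0$ there is a function $p$ on the nodes with $\nabla p(a)\le c\cdot\pi(a)$ for all arcs and $\sum_a\varphi_a\nabla p(a)\ge\operatorname{opt}_P(c)$ for every feasible flow $\varphi$ of any of the networks.*

*(ii) For every $x\in P$ and $c\ge0$, one of the networks has a feasible flow $\varphi$ with $\operatorname{supp}\pi(\varphi)\subseteq\operatorname{supp}x$ and $c\cdot\pi(\varphi)\le\alpha\,c\cdot x$.*

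**Lemma 2.** *Suppose that $\operatorname{opt}_P(c)=\operatorname{opt}_{P'}(Ac)$ for all $c\ge0$, where $A$ is a nonnegative matrix. Then every flow model of $P'$ yields a model of $P$ with the same size and ratio.*

## 4. CONDITIONS AND LIMITS OF REDUCIBILITY

Below, $\log$ is the binary logarithm and sizes are taken to be at least 2. The main result is as follows.

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$, and let $P\subseteq P_n$ be a polyhedron containing all cut vectors. Then every flow model of $P$ with size $m$ and ratio $\alpha$ satisfies*

$$\alpha^3\log m\ \ge\ \gamma\,\frac{n}{\log n}.\tag{4}$$

The choice $P=P_n$ gives the directed minimum cut problem. The convex hull of the cut vectors gives the undirected one.

**Corollary.** *Flow models of $P_n$ of polynomial size have ratio $\Omega(n^{1/3}/\log^{2/3}n)$. For each fixed $\alpha\ge 1$, the least size of a model of $P_n$ with ratio $\alpha$ lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$.*

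For exact models, the exponent can be made linear in the size of the program. Let $\Gamma$ be a graph on $n$ vertices in which any two disjoint sets of at least $n/100$ vertices are joined by an edge. By the expander mixing lemma, there are explicit infinite families of such graphs of bounded degree [12]. Put

$$P_\Gamma=\{(x,y)\ge0\mid x_i+y_e\ge1\ \text{ for every edge } e \text{ of } \Gamma \text{ and each end } i \text{ of } e\}.$$

This is the vertex cover program of a bipartite graph, the subdivision of $\Gamma$. It is totally unimodular, and for bounded degree it has $O(n)$ nonzero coefficients.

**Theorem 2.** *Every exact flow model of $P_\Gamma$ has size $2^{\Omega(n)}$.*

We now return to multi-index problems. The first assertion of the next theorem is due to [1].

**Theorem 3.** *Let $s$ and $M$ be arbitrary. If $M$ is 2-nested, every nonempty feasible set in $W(M)$ has an exact flow model of size $O(|E|)$. Otherwise, for every $n\ge2$, there is a nonempty feasible set in $W(M)$ with all $n_l=O(n^2)$ whose flow models all satisfy (4).*

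**Theorem 4.** *Let $\varnothing\in M$. If $M$ is 1-nested, every feasible set in $W^*(M)$ has an exact flow model of size $O(|E|)$. Otherwise, for every $n\ge2$, there is a feasible set in $W^*(M)$ with all $n_l\le n$ whose flow models all satisfy (4).*

Thus each class covered by these theorems either has exact models of linear size or has no models of polynomial size with subpolynomial ratio.

## 5. EXAMPLES

**Example 1.** Let $\alpha\le n$ be a positive integer. Split the rows of (3) into $\alpha$ nearly equal groups, and do the same with the columns. For each pair of a row group and a column group, send one unit of flow through parallel arcs, one arc for each cut of the corresponding subproblem. The value of the resulting network is the sum of the optima of the subproblems.

The union of their solutions is feasible for (3), and each variable occurs in at most $\alpha$ subproblems. Hence this is a model of $P_n$ with ratio $\alpha$ and size at most $\alpha^2(4^{\lceil n/\alpha\rceil}+1)$. In particular, polynomial size suffices for ratio $O(n/\log n)$.

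**Example 2.** Let $s=2$ and $M=\{\varnothing,\{1\},\{2\}\}$. This family is 2-nested but not 1-nested. The class $W(M)$ has exact models of linear size, whereas $W^*(M)$ obeys (4). Reducibility is therefore not preserved by LP duality.

**Example 3.** Let $s=3$, and let $M$ be $\{\{1\},\{2\},\{3\}\}$ or $\{\{1,2\},\{1,3\},\{2,3\}\}$. In [2], exact arc-based reductions of these classes are excluded under the hypothesis P ≠ NP. Theorem 3 excludes, unconditionally, all flow models of polynomial size and subpolynomial ratio.

**Example 4.** For $\Gamma$ of bounded degree, the intersection of $P_\Gamma$ with the unit cube is an explicit 0/1 polytope of dimension $d=O(n)$ with $O(d)$ facets. It has the same optima as $P_\Gamma$ for $c\ge0$. By Theorem 2, all its flow-based extensions, including capacitated ones, have size $2^{\Omega(d)}$. Problem (iii) of [7] asks for such a polytope in the uncapacitated case.

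## 6. CONCLUSION

The obstacle to reducibility used in [2] is the hardness of the integer problem. We have found an obstacle that is present even in totally unimodular programs. For cost-affine reductions, it persists under auxiliary arcs, real capacities, enumeration of networks and a polynomial loss of accuracy.

Two questions remain open. The best ratio of polynomial-size models of $P_n$ lies between $n^{1/3-o(1)}$ and $O(n/\log n)$, and its exact order is not determined here. It would also be useful to characterize the classes of graphs whose minimum cut problems have small flow models.

## APPENDIX

**Proof of Lemma 1.** Subtract the lower bounds from the flows. Replace each arc $(u,v)$ of finite capacity $\kappa$ by arcs $(u,v')$ and $(v,v')$, where $v'$ is a new node with demand $\kappa$, and decrease the demand of $v$ by $\kappa$. The feasible sets now have the required form and are affinely isomorphic to the original ones.

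The objective of each network is $\lambda_0(\varphi)+c\cdot\lambda(\varphi)$, with $\lambda_0$ and $\lambda$ affine. Taking $c=0$ gives $\lambda_0\ge0$ on the feasible set. Replacing $c$ by $tc$ and letting $t\to\infty$ gives $c\cdot\lambda(\varphi)\ge\operatorname{opt}_P(c)$. Hence $\lambda_0$ can be discarded, and every coordinate of $\lambda$ is nonnegative on the feasible set.

By LP duality, each coordinate of $\lambda$ equals, on that set, its minimum plus a linear form with nonnegative coefficients. Use these coefficients as labels. Put the minima on one additional isolated arc that is forced to carry one unit. Then $\pi(\varphi)=\lambda(\varphi)$.

Assertion (i) is LP duality for the minimization of $c\cdot\pi(\varphi)$. For (ii), add $t$ to the coordinates of $c$ outside $\operatorname{supp}x$. For every $t\ge 0$, some vertex of one of the feasible sets has cost at most $\alpha\,c\cdot x$. There are finitely many vertices, so one of them serves for arbitrarily large $t$. It has the required properties. The lemma is proved.

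**Proof of Lemma 2.** Substitute $Ac$ into the arc costs, which remain affine. The lemma is proved.

**Proof of Theorem 1.** We compare the flows of two random cuts along a cycle of their difference. If $\alpha$ is small, the movement of the dual potentials along this cycle reveals more about the cuts than the network can encode. The proof adapts two known devices: the dyadic stopping rule of Calderón and Zygmund [13], and the telescoping of ratios of ball sizes from [14].

Put

$$K=\Big(\frac{n}{\log m\,\log n}\Big)^{1/3},\qquad \mu=6m .$$

We must show that $\alpha=\Omega(K)$. Since $\alpha\ge1$, we may assume that $K$ exceeds a large absolute constant. For a matrix $h$, let $\|h\|_1$ be the sum of the absolute values of its entries, and let $h(R)$ be the sum of its entries over a set $R$ of cells.

*Step 1. Potentials and flows.* Apply Lemma 1, and write the labels as $x_i(a),y_j(a),z_{ij}(a)$. By (i), applied to each inequality in (3), there is a matrix-valued function $p$ on the nodes such that

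$$\nabla p_{ij}(a)\le x_i(a)+y_j(a)+z_{ij}(a),\qquad \sum_a\varphi_a\nabla p_{ij}(a)\ge1\tag{A.1}$$

for all arcs $a$ and all feasible flows $\varphi$. Define the *weight* of an arc by

$$w(a)=\sum_{i,j}\big(x_i(a)+y_j(a)+z_{ij}(a)\big)+\|\nabla p(a)\|_1 .$$

Apply (ii) to each cut vector $\chi^{\xi\eta}$ with the objective $\sum_{i,j}(x_i+y_j+z_{ij})$, whose value there is at most $3n^2$. Fix a resulting flow $\varphi^{\xi\eta}$. The identity $|t|=2\max(t,0)-t$ and (A.1) give

$$\sum_a\varphi^{\xi\eta}_a\,w(a)\le9\alpha n^2.\tag{A.2}$$

*Step 2. Records and test matrices.* Let $\Pi$ be the set of matrices $p(u)+(\theta'/\theta)\nabla p(a)$, where $a=(u,v)$ is an arc and $\theta,\theta'$ are integers with $1\le\theta\le\mu$ and $0\le\theta'\le\theta$. Then $|\Pi|\le\mu^3$. Put

$$\operatorname{Ball}(q,\rho)=\{q'\in\Pi\mid\|q'-q\|_1\le\rho\}.$$

A *record* consists of

- an arc $a^*$ of positive weight, an integer $k$ with $1\le k\le\log(2\mu^2)$, and a point $q\in\Pi$;
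- for each level $\ell=0,\dots,k-1$, two ordered pairs of points of $\Pi$, called the *main* pair and the *side* pair.

For a record, put $\tau=w(a^*)/(\mu n^2)$ and $\rho_\ell=2^\ell n^2\tau$ for all integers $\ell$.

The *velocity* of a pair $(q',q'')$ of level $\ell$ is the matrix $V$ obtained from $(q''-q')/(2^\ell\tau)$ by truncating each entry to $[-K^2,K^2]$. Row $i$ is *active* for the pair if $\sum_j|V_{ij}|>Kn$. An inactive row has at most $n/K$ truncated entries.

The *test matrix* $h$ of a record is defined row by row. Let $\ell$ be the highest level at which row $i$ is active for one of the two pairs. Then row $i$ of $h$ is row $i$ of the velocity of the main pair of level $\ell+1$. If there is no such $\ell$, or if $\ell=k-1$, the row is zero. Put

$$\|h\|^2=\sum_i\Big(\sum_j|h_{ij}|\Big)^2+\sum_j\Big(\sum_i|h_{ij}|\Big)^2 .$$

Define a distribution $\mathcal Q$ on records. Choose $a^*$, $k$ and $q$ uniformly and independently. Then choose the four points of each level $\ell$ uniformly and independently in $\operatorname{Ball}(q,\rho_{\ell+2})$. This distribution does not depend on any cut.

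*Step 3. Choice of two cuts.* Choose $(\xi,\eta)$ and $(\xi',\eta')$ uniformly and independently, and let $\varphi,\varphi'$ be their flows. Put $\varepsilon=\xi-\xi'$, $\delta=\eta-\eta'$ and

$$R^\sigma=\{(i,j)\mid\varepsilon_i=\delta_j=\sigma\},\qquad\sigma=\pm1 .$$

For a record with test matrix $h$, put $Z=(h(R^+)-h(R^-))/\|h\|$, with $Z=0$ if $h=0$. We have

$$h(R^+)-h(R^-)=\frac12\sum_{i:\,\varepsilon_i\ne0}\ \sum_{j:\,\delta_j\ne0}h_{ij}(\varepsilon_i+\delta_j).$$

Given the supports of $\varepsilon$ and $\delta$, this is a linear form in independent uniform signs. The squares of its coefficients sum to at most $\|h\|^2/4$. Hoeffding's inequality [15] gives $\Pr(|Z|>t)\le2\exp(-2t^2)$, and hence $\mathbb E\exp(Z^2)\le3$ for each fixed record.

Put $r=\log(24m^2)$. Each of the following statements fails with probability at most $1/(4m)$.

(a) $\mathbb E_{\mathcal Q}\exp(Z^2)\le12m$. This follows from Markov's inequality.

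(b) $|R^+|+|R^-|\ge2n^2/25$. Indeed, each sign occurs at least $n/5$ times in each of $\varepsilon$ and $\delta$, except with probability at most $4\exp(-n/200)$, and $n\ge K^3\log m$.

(c) Every arc used by $\varphi$ or $\varphi'$ has at most $r$ nonzero labels $x_i(a)$. Indeed, $\varphi$ can use $a$ only if $\xi_i=1$ whenever $x_i(a)>0$, and similarly for $\varphi'$. The probability of failure is at most $6m2^{-r}$.

There are at most $m$ networks, so $\varphi$ and $\varphi'$ lie in the same network with probability at least $1/m$. Fix two cuts for which this happens and (a)–(c) hold.

*Step 4. A closed walk.* The flow $\varphi$, together with $\varphi'$ placed on reversed copies of the arcs, is a circulation on at most $\mu$ arcs. Give a forward arc $a$ the *gain* $\nabla p(a)(R^+)$, and give the reversed copy of $a$ the gain $\nabla p(a)(R^-)$. Both have weight $w(a)$.

By (A.1) and (b), the total gain is at least $2n^2/25$. By (A.2), the total weight is at most $18\alpha n^2$. Decompose the circulation into simple cycles. Cycles of zero weight have zero gain, so some cycle $C$ has positive weight $w(C)$ and gain $G\ge w(C)/(225\alpha)$.

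Let $a^*$ be a heaviest arc of $C$, and define $\tau$ and $\rho_\ell$ from it. Divide each arc $a$ of $C$, with its labels, into $\max\{1,\lceil w(a)/(n^2\tau)\rceil\}\le\mu$ equal steps. The number of steps is at most $\mu^2$. It is also at most

$$w(C)/(n^2\tau)+\mu\le2w(C)/(n^2\tau).$$

Add idle forward steps, with zero labels, to reach the next power of two, $N=2^k$. Then $2\le N\le2\mu^2$ and

$$G\ge\frac{n^2\tau N}{900\,\alpha}.\tag{A.3}$$

Linear interpolation of $p$ gives a closed walk $q_0,q_1,\dots,q_N=q_0$ in $\Pi$. We number it from a uniformly random starting position. Put $D(t)=q_t-q_{t-1}$. The labels and the displacement of each step satisfy

$$\sum_ix_i(t)\le n\tau,\qquad\sum_jy_j(t)\le n\tau,\qquad\|D(t)\|_1\le n^2\tau.\tag{A.4}$$

Give forward steps the sign $+1$ and reversed steps the sign $-1$. For $(i,j)\in R^+$, the first cut vector has $y_j=z_{ij}=0$ and the second has $x_i=z_{ij}=0$. On $R^-$ their roles are exchanged. Thus (A.1) gives, for $(i,j)\in R^\sigma$,

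$$\begin{aligned}\sigma D_{ij}(t)&\le x_i(t)&&\text{on steps of sign }\sigma,\\ \sigma D_{ij}(t)&\ge-y_j(t)&&\text{on steps of sign }-\sigma.\end{aligned}\tag{A.5}$$

*Step 5. Stopping intervals.* For $0\le \ell\le k$, partition the steps into consecutive *dyadic intervals* of length $2^\ell$, said to be of level $\ell$. For such an interval $T$, let $D(T)$, $x_i(T)$ and $y_j(T)$ denote sums over its steps.

For each interval $T$ of level $\ell<k$, choose a pair $(q',q'')$ uniformly from the balls of radius $\rho_{\ell-L}$ around its initial and final points, where $L=\lceil2\log n\rceil$. All these choices are independent. Put $\tilde D(T)=q''-q'$, and let $V(T)$ be the velocity of the pair. A row is called active on $T$ if it is active for this pair. For the interval of all steps, put $\tilde D=V=0$; note that $D=0$ there too.

Let $\Delta_i(T)=\sum_j|\tilde D_{ij}(T)-D_{ij}(T)|$. Then $\sum_i\Delta_i(T)\le2^{1-L}n^2\tau|T|$. Since $k=O(\log m)$, $K\log m\le n$ and $n$ is large, we have $k2^{1-L}\le1/K$. Hence, for each dyadic $T_0$,

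$$\sum_{T\subseteq T_0}\sum_i\Delta_i(T)\le n^2\tau|T_0|/K.\tag{A.6}$$

Let $\mathcal S_i$ be the family of maximal dyadic intervals that have a half on which row $i$ is active. These intervals are disjoint. By maximality, row $i$ is inactive on each of them. It is also inactive on each single step that they do not cover.

If $T\in\mathcal S_i$ has the active half $T'$, then

$$Kn\tau|T|/2\le\sum_{t\in T}\sum_j|D_{ij}(t)|+\Delta_i(T').$$

Summing, and using (A.4) and (A.6), we obtain for each dyadic $T_0$

$$\sum_i\ \sum_{T\in\mathcal S_i,\ T\subseteq T_0}|T|\le\frac{4n}{K}|T_0|.\tag{A.7}$$

Let $\nu(t)$ be the number of rows $i$ for which $\mathcal S_i$ covers $t$. Two dyadic intervals are nested or disjoint. Applying (A.7) once and twice, respectively, gives

$$\sum_t\nu(t)\le\frac{4n}KN,\qquad\sum_t\nu(t)^2\le2\Big(\frac{4n}K\Big)^2N.\tag{A.8}$$

With each step $t$ associate the record with data $a^*,k,q_t$ and the following pairs. Its main pair of level $\ell$ is that of the level-$\ell$ interval containing $t$. Its side pair is that of the other half of the parent of this interval.

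Let $h(t)$ and $Z_t$ be the test matrix and the value of $Z$ for this record. Row $i$ of $h(t)$ equals row $i$ of $V(T)$ if $t\in T\in\mathcal S_i$, and it is zero otherwise. The absolute row sums of $h(t)$ are therefore at most $Kn$, and its absolute column sums are at most $K^2\nu(t)$. Hence

$$\|h(t)\|^2\le K^2n^2\nu(t)+K^3n\,\nu(t)^2,$$

and (A.8) yields

$$\frac1N\sum_t\|h(t)\|^2\le36Kn^3.\tag{A.9}$$

*Step 6. The test matrices account for the gain.* Fix a row $i$ with $\varepsilon_i=\sigma\ne0$. In this step, $j$ ranges over the columns with $\delta_j=\sigma$. Let $G_{ij}(T)$ be the sum of $\sigma D_{ij}(t)$ over the steps $t\in T$ of sign $\sigma$. The gain $G$ is the sum of these quantities over all such $i,j$, with $T$ the interval of all steps. By (A.5),

$$G_{ij}(T)\le x_i(T),\qquad G_{ij}(T)\le\sigma D_{ij}(T)+y_j(T).\tag{A.10}$$

Let $T\in\mathcal S_i$. At most $n/K$ columns have $\sigma\tilde D_{ij}(T)>K^2\tau|T|$. For them $\sigma V_{ij}(T)>0$, and we use the first inequality in (A.10). For the other columns $\sigma\tilde D_{ij}(T)\le\tau|T|\,\sigma V_{ij}(T)$, and we use the second. Together with (A.4), this gives

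$$\sum_jG_{ij}(T)\le\tau|T|\sum_j\sigma V_{ij}(T)+n\tau|T|+\frac nKx_i(T)+\Delta_i(T).$$

Now let $t$ be a step not covered by $\mathcal S_i$. If $x_i(t)=0$, then $G_{ij}(\{t\})\le0$. Otherwise we use the fact that row $i$ is inactive on $\{t\}$. Bounding the contribution of each truncated entry by $x_i(t)$, we get

$$\sum_jG_{ij}(\{t\})\le Kn\tau+\frac nKx_i(t)+\Delta_i(\{t\}).$$

By (c), this last case occurs for at most $r$ rows at each step.

Add these bounds over all rows, and apply (A.4), (A.6) and (A.8). The result is

$$\frac G{n^2\tau N}\le\frac1{n^2N}\sum_tZ_t\|h(t)\|+\frac6K+\frac{rK}n.\tag{A.11}$$

*Step 7. The test matrices are weakly correlated with the cuts.* Fix the starting position and a step $t$. The endpoints of the two level-$\ell$ intervals in its record lie within distance $\rho_{\ell+1}$ of $q_t$. The balls used in Step 5 are thus contained in $\operatorname{Ball}(q_t,\rho_{\ell+2})$.

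Consequently, the record of $t$ has the distribution $\mathcal Q$ conditioned on an event of probability

$$\omega_t\ge\frac1{\mu\log(2\mu^2)\,|\Pi|}\prod_{\ell=0}^{k-1}\prod_{q'}\frac{|\operatorname{Ball}(q',\rho_{\ell-L})|}{|\operatorname{Ball}(q_t,\rho_{\ell+2})|}.$$

Here $q'$ runs over the four endpoints at level $\ell$, counted with multiplicity. By (a) and Jensen's inequality, the expectation of $Z_t^2$ over the random pairs is at most $\ln(12m/\omega_t)$.

Let $\beta(\ell)$ be the mean of $\ln|\operatorname{Ball}(q,\rho_\ell)|$ over the $N$ positions $q$ of the walk. Then $0\le\beta(\ell)\le\ln|\Pi|$. The starting position is random, so each of the points $q'$ and $q_t$ above is uniformly distributed over these positions. Averaging over the starting position gives

$$\mathbb EZ_t^2\le O(\log m)+4\sum_{\ell=0}^{k-1}\big(\beta(\ell+2)-\beta(\ell-L)\big).$$

The sum splits into $L+2$ telescoping sums, each at most $\ln|\Pi|$. Therefore $\mathbb EZ_t^2=O(\log m\log n)$.

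Take expectations in (A.11), and apply (A.3), (A.9) and the Cauchy–Schwarz inequality:

$$\frac1{900\,\alpha}\le O\bigg(\sqrt{\frac{K\log m\log n}{n}}\bigg)+\frac6K+\frac{rK}n.$$

Since $n=K^3\log m\log n$ and $r=O(\log m)$, the right-hand side is $O(1/K)$. Thus $\alpha=\Omega(K)$. The theorem is proved.

**Proof of Corollary.** The lower bounds follow from (4). The upper bound is Example 1 with $\alpha=1$. The corollary is proved.

**Proof of Theorem 2.** We cut a cycle at an intermediate node, as is done for paths in [7]. Assume that $n$ is large, and apply Lemma 1.

For a vertex set $U$, define a point of $P_\Gamma$ as follows. Put $x_i=1$ if $i\in U$ has a neighbor in $U$, and $x_i=0$ otherwise. Put $y_e=0$ if $e\subseteq U$, and $y_e=1$ otherwise. Each nonzero coordinate is the only nonzero term of some constraint. By (i), every $\pi(\varphi)$ satisfies the constraints. Hence (ii), with all costs equal to 1, gives a flow $\varphi^U$ whose image is exactly this point.

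Let $p_{i,e}$ be the potential from (i) for the constraint $x_i+y_e\ge1$. For $e=ij$, put $q_e=p_{i,e}-p_{j,e}$. If $e$ has both ends in $U$ or neither, then both its constraints are tight. By complementary slackness, in this case

$$\nabla q_e(a)=x_i(a)-x_j(a)\quad\text{on all arcs used by }\varphi^U.\tag{A.12}$$

Call a pair of nodes *distant* if the edges $e$ for which $q_e$ differs at the two nodes contain a matching of at least $n/25$ edges. Fix one such matching for each distant pair. Choose $U,U'$ uniformly and independently, and consider the following conditions:

- $\varphi^U$ and $\varphi^{U'}$ lie in the same network;
- $|U\setminus U'|\ge n/5$;
- each arc used by $\varphi^U$ has fewer than $n/20$ nonzero labels $x_i$;
- each fixed matching has an edge disjoint from $U\cup U'$.

The first has probability at least $1/m$. Apart from isolated nodes, which we discard, there are at most $6m$ nodes. So the other conditions fail with total probability at most

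$$\exp(-n/200)+3m\,2^{-n/20}+36m^2(15/16)^{n/25}.$$

It suffices to show that the four conditions are incompatible, since this sum is then at least $1/m$. Suppose that they all hold.

Let $Y$ be a largest component of the subgraph induced by $U\setminus U'$. If $|Y|<n/100$, then some union of components has between $n/100$ and $n/50$ vertices and is not joined to the rest of $U\setminus U'$. This contradicts the assumption on $\Gamma$. Hence $|Y|\ge n/100$, and the same assumption gives $|Y|>0.19n$.

Decompose the circulation formed by $\varphi^U$ and the reverse of $\varphi^{U'}$ into cycles. The labels $x_i$ with $i\in Y$ vanish on the reversed arcs. Choose a cycle on which one of these labels is positive. By (A.12) and the connectivity of $Y$, the total of $x_i$ along this cycle is the same positive number for all $i\in Y$.

Follow the cycle until at least $n/20$ of the labels $x_i$, $i\in Y$, have appeared. At that moment fewer than $n/10$ have appeared, so more than $0.09n$ have not. A maximal matching between these two parts of $Y$ leaves fewer than $n/100$ vertices unmatched in one part. It therefore has at least $n/25$ edges. By (A.12), the two ends of the traversed path are distant.

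Their fixed matching contains an edge $e$ disjoint from $U\cup U'$. By (A.12) again, $q_e$ is constant along every arc used by either flow. It cannot differ at the two ends of the path, a contradiction. The theorem is proved.

**Proof of Theorem 3.** We first recall the construction for 2-nested $M$. The blocks of each chain form a forest under inclusion, with at most $2|E|$ members. Attach both forests to a common root, directing the first away from it and the second toward it. Give the arc between each block and its parent the bounds of that block. For each cell $e$, add an arc of cost $c_e$ from the least block containing $e$ in the first forest to the least such block in the second. If a chain is empty, use the root instead. The feasible circulations correspond to the feasible points of (1).

Now suppose that $M$ is not 2-nested. By Dilworth's theorem [16], it contains pairwise incomparable sets $f_0,f_1,f_2$. We embed (3) by copying variables, in the spirit of the universality theorem of [17].

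For each variable $\zeta$ that occurs in $d$ of the constraints $x_i+y_j+z_{ij}\ge1$, take a path of *tokens* $\zeta_0,\dots,\zeta_{6d}$. Give the *link* $\{\zeta_{t-1},\zeta_t\}$ the color $t\bmod3$. Call $\zeta_6,\zeta_{12},\dots,\zeta_{6d}$ *ports*. For each constraint, form a *triple* of color 2 from one unused port of each of its variables. There are $O(n^2)$ tokens, and the links and triples of any one color are disjoint.

For a set $I$ of colors, let $\sim_I$ denote connectivity through links and triples with colors in $I$. We claim that, whenever $\{u,v,w\}=\{0,1,2\}$,

$$\sim_{\{u,v\}}\cap\sim_{\{u,w\}}\ =\ \sim_{\{u\}}.\tag{A.13}$$

Deleting the links of one color splits each path into segments of at most three tokens. A two-color class is thus a single segment, or three segments on different paths joined by a triple.

If two tokens on one path satisfy both relations on the left of (A.13), then all links between them have color $u$. Tokens on different paths can satisfy both relations only if $u=2$. In that case each of them lies both in a segment $\{\zeta_{6t-2},\zeta_{6t-1},\zeta_{6t}\}$ and in a segment contained in $\{\zeta_{6t'},\zeta_{6t'+1},\zeta_{6t'+2}\}$. So both are ports, and they belong to one triple. This proves (A.13).

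For each index $l$, put $I_l=\{u\mid l\notin f_u\}$. Map a token to the cell whose $l$th coordinate is its $\sim_{I_l}$-class, adding an unused index value if necessary. Tokens related by $\sim_{\{u\}}$ lie in one $f_u$-block. Conversely, suppose that two tokens lie in one $f_u$-block. An index in $f_v\setminus f_u$ shows that they are related by $\sim_{\{u,w\}}$, and an index in $f_w\setminus f_u$ shows that they are related by $\sim_{\{u,v\}}$. By (A.13), they are related by $\sim_{\{u\}}$. In particular, distinct tokens occupy distinct cells.

Give the block of each link the bounds $[1,1]$, and the block of each triple the bounds $[1,3]$. Give every other block the lower bound 0 and an upper bound equal to the number of tokens. The feasible set is a polytope. On the face where all cells without tokens vanish, the even-numbered tokens of each path have a common value in $[0,1]$. These values range exactly over the points of $P_n$ in the unit cube.

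Given an objective $c\ge0$ for $P_n$, assign the cost $c_\zeta$ to $\zeta_0$ and the cost 0 to the other tokens. Assign the cost $\Lambda\sum_\zeta c_\zeta$ to all other cells, where $1/\Lambda$ is the least positive coordinate of a vertex of the polytope. Every vertex outside the face then costs at least $\sum_\zeta c_\zeta\ge\operatorname{opt}_{P_n}(c)$. Hence the optimum equals $\operatorname{opt}_{P_n}(c)$. Lemma 2 and Theorem 1 give (4). The theorem is proved.

**Proof of Theorem 4.** Let $M$ be a chain. Order the cells so that every block is an interval. The matrix of (2) is then totally unimodular [11], so the optimum is the least cost of a cover of the cells by blocks. Any two blocks are nested or disjoint, so a minimal cover is a partition.

Take as nodes the gaps between consecutive cells and the two ends of the order. Represent each block by an arc across its interval. Partitions are then paths between the two ends. Adding a return arc with flow fixed to 1 gives an exact model with at most $2|E|+1$ arcs.

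If $M$ is not a chain, choose incomparable $f,f'\in M$ and indices $l\in f\setminus f'$ and $l'\in f'\setminus f$. Let these two indices take $n$ values and all others two values. Fixing the other indices gives an $n\times n$ slice. The $f$-blocks and $f'$-blocks that meet the slice do so in its rows and its columns, respectively.

Give these blocks the costs of the variables $x_i$ and $y_j$, and give the singleton blocks in the slice the costs of the variables $z_{ij}$. Give the other singleton blocks the cost 0, and all remaining blocks the cost $\sum_\zeta c_\zeta$. A feasible point of (2) with total value $\theta$ on the remaining blocks costs at least

$$\theta\sum_\zeta c_\zeta+\max(1-\theta,0)\operatorname{opt}_{P_n}(c)\ge\operatorname{opt}_{P_n}(c).$$

This value is attained with $\theta=0$. Lemma 2 and Theorem 1 give (4). The theorem is proved.
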